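\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Optimal Parking on a Line: A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how much time drivers must lose because they cannot see where the open parking spots are. The setting is the one-dimensional lot of Krapivsky and Redner: cars arrive at rate $\lambda$, each leaves at rate 1, and all drivers follow a common strategy that uses only what they see while driving in. Let $W$ be the mean extra walk, compared with fully informed drivers, and let $B$ be the mean backtracking distance. We prove that every strategy obeys $(1+W)^2(1+B)\geq c\lambda$, and that this trade-off is tight up to constants for $0\leq W\leq\sqrt\lambda$. When driving is faster than walking by a fixed factor, the least possible wasted time is therefore of order $\lambda^{1/3}$, and for large $\lambda$ a simple ``fallback'' rule is within a factor 6 of the optimum. The waste is at least of order $\sqrt{\lambda\ln\lambda}$ for the prudent strategy, and at least of order $\lambda$ in any symmetric equilibrium of selfish drivers. We also disprove the conjecture that the $\frac12$ rule maximizes the chance of getting the best spot without backtracking.
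\end{abstract}

\section{Introduction}

A driver who takes an early parking spot may walk past better ones. A driver who holds out may have to turn around. How much of this loss is due to a poor strategy, and how much is unavoidable? If everyone agreed to follow the same rule, what should the rule be?

Krapivsky and Redner \cite{KR19} introduced a minimal model in which these questions can be asked. The spots are the positive integers and the target is at 0. Cars come from the right according to a Poisson process of rate $\lambda$ and stay for independent exponential times of mean 1. The lot does not change during a search. They compared three strategies, called meek, prudent and optimistic, found the prudent one to be the least costly, and posed the problem of devising an optimal strategy. In a sequel \cite{KR20} they studied rules that ignore all spots beyond a threshold. Among these the prudent strategy again had the smallest travel time, to leading order. They also conjectured that putting the threshold halfway along the lot gives the best chance, among all deterministic strategies, of getting the closest vacancy without backtracking.

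In the classical parking problem of optimal stopping, the law of the vacancies is given in advance \cite{MM60,ABT26}. Here the strategy creates the lot that it searches, so each strategy has its own many-body steady state. The well-understood case is the one where every car takes the vacancy closest to the target. This is the $M/M/\infty$ queue with ranked servers \cite{N84,CKS85,A86}, whose mean parking position is $\frac12\lambda+\frac12\ln\lambda+O(1)$ \cite{EGP11}. It describes fully informed drivers, and it will be our benchmark.

We show that, when driving is faster than walking, the best strategy loses a time of order $\lambda^{1/3}$ per driver relative to this benchmark. The reason is that news from deep in the lot reaches the entrance only through drivers who turn back. During $h^2$ arrivals, unseen departures make the number of vacancies uncertain by about $h$. To keep only $h$ good spots open, about one driver in $h^2$ must therefore backtrack a distance of order $\lambda$. The loss is of order $h+\lambda/h^2$, which is smallest for $h\sim\lambda^{1/3}$. We prove that no strategy evades this estimate. We also show that drivers can achieve it without any memory or communication, because a single vacancy can carry the required signal.

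The balance between an error $h$ and a correction frequency $h^{-2}$ is familiar from cash management \cite{MO66}, event-triggered control \cite{AB02}, and load balancing with sparse messages \cite{MK22}. Treating a failure as a signal to reduce the inflow is the principle of congestion control \cite{J88}. To our knowledge these ideas have not been applied to this parking model, where the parked cars are the only available medium.

Section~\ref{sec:strat} defines the strategies and states the two main theorems. Section~\ref{sec:vac} derives identities that hold for every strategy. We prove the lower bounds in Sec.~\ref{sec:lower} and the upper bounds in Sec.~\ref{sec:fall}. Section~\ref{sec:comp} shows that neither the prudent strategy nor the $\frac12$ rule is optimal for its own criterion.

\section{Parking Strategies}
\label{sec:strat}

A driver moves left as far as some point $U\geq0$ and parks at a vacant spot $X\geq U$, so the backtracking distance is $X-U$. More complicated routes gain nothing. We use the visibility rule of \cite{KR19,KR20}: the \emph{view from $u$} consists of the states of all spots $\geq u$ and, if $u$ is vacant, the position of the left end of the gap containing $u$.

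A \emph{strategy} assigns a pair $(U,X)$ to each configuration and each value of a private random seed. The only requirement is that, for each $u$, the seed and the view from $u$ determine whether $U=u$ and, if so, the value of $X$. The strategy may depend on $\lambda$. All drivers use the same strategy with independent seeds, which also covers mixed populations. Three examples are:
\begin{enumerate}
\item \textbf{Optimistic} \cite{KR19}: Turn at the target and take the first vacancy on the way back.
\item \textbf{Prudent} \cite{KR19}: After passing the rightmost car, take the left end of the first gap. If there is no gap, turn at the target and take the first vacancy on the way back.
\item \textbf{Fallback}, with an integer parameter $\ell$: Start looking at spot $\lfloor\lambda\rfloor-\ell$. Pass the first vacancy and take the second. Turn back if the first $\ell$ spots inspected are all occupied, or on reaching the target. After turning, take the first vacancy.
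\end{enumerate}

The number $N$ of parked cars is an $M/M/\infty$ queue under any strategy. Hence the lot empties in finite mean time and has a unique steady state, in which $N$ is Poisson with mean $\lambda$. Poisson arrivals see this steady state. All probabilities and averages refer to it, together with the seed of an arriving driver. We write $\av{F;\mathcal E}$ for the average of $F$ times the indicator of $\mathcal E$.

A star denotes the lot in which every car takes the closest vacancy. Define
\[
W=\av{X}-\av{X}^*,\qquad B=\av{X-U}.
\]
Lemma~\ref{lem:id} shows that $W\geq0$, even for drivers who can see the whole lot.

\begin{theorem}\label{thm:trade}
There are absolute constants $c,C>0$ such that, for all $\lambda\geq1$:
\begin{enumerate}
\item[(i)] every strategy satisfies $(1+W)^2(1+B)\geq c\lambda$;
\item[(ii)] for each $w\in[0,\sqrt\lambda]$, either the optimistic strategy or a fallback strategy satisfies $W\leq w$ and $B\leq C\lambda/(1+w)^2$.
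\end{enumerate}
\end{theorem}

As in \cite{KR20}, let it take time 1 to walk past a spot and time $\epsilon$ to drive past it. We count travel time from a fixed distant point. Apart from an additive constant, this time is
\begin{equation}\label{time}
(1-\epsilon)X+2\epsilon(X-U).
\end{equation}
We assume $0<\epsilon<1$. The \emph{wasted time}, relative to fully informed drivers, is
\[
\Omega=(1-\epsilon)W+2\epsilon B .
\]

\begin{theorem}\label{thm:cube}
Fix $0<\epsilon<1$, and let $\Omega_{\rm opt}$ be the infimum of $\Omega$ over all strategies. For all sufficiently large $\lambda$,
\[
0.89\leq\frac{\Omega_{\rm opt}}{[\epsilon(1-\epsilon)^2\lambda]^{1/3}}\leq5.13 .
\]
The fallback strategy with $\ell=\lceil((1-\epsilon)\lambda^2/(5\epsilon))^{1/3}\rceil$ satisfies the upper bound. The optimal waste remains of order $\lambda^{1/3}$ if drivers may turn only at the target, provided they may choose their spot on the way back.
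\end{theorem}

\section{Dynamics of the Number of Vacancies}
\label{sec:vac}

In the steady state, the mean rate of change of a function of the configuration vanishes. We call this its \emph{balance equation}. We use it only for functions that are bounded, or bounded by a polynomial in a variable with all moments finite.

Let $\sigma_k$ be the occupation number of spot $k$, let $\rho_k=\av{\sigma_k}$, and let $Z_k$ be the number of vacancies in $[1,k]$. Put
\[
z_k=\av{Z_k},\quad f_k=\lambda\PP(X>k),\quad g_k=\av{Z_k;X>k},\quad r_k=\lambda\PP(U\leq k<X).
\]
Thus $r_k$ is the rate at which drivers backtrack from $k$ to $k+1$. The balance equations for $\sigma_k$ and $Z_k$ are
\begin{equation}\label{flux}
\lambda\PP(X=k)=\rho_k,\qquad f_k=\lambda-k+z_k .
\end{equation}
With $\Delta_k=z_k-z_k^*=f_k-f_k^*$, we have
\begin{equation}\label{sums}
W=\frac1\lambda\sum_{k\geq1}\Delta_k,\qquad B=\frac1\lambda\sum_{k\geq0}r_k .
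\end{equation}

\begin{lemma}\label{lem:id}
For every strategy and every $k\geq1$,
\begin{gather}
z_kf_k+\Var Z_k\leq\lambda(1+g_k),\label{second}\\
0\leq\Delta_k\leq\frac\lambda k\,g_kz_k^* .\label{price}
\end{gather}
\end{lemma}

\begin{proof}
The balance equation for $\binom{Z_k}{2}$ is $\av{(k-Z_k)Z_k}=\lambda\av{Z_k-1;X\leq k}$. By \eqref{flux} it rearranges to $z_kf_k+\Var Z_k=\lambda-f_k+\lambda g_k$, which gives \eqref{second}.

Next let $I_i=\int_0^\infty(1+x/\lambda)^ie^{-x}\,dx$. This sequence is increasing and convex, and $iI_{i-1}=\lambda(I_i-1)$. Put $N_k=k-Z_k$. The balance equation for $I_0+\dots+I_{N_k-1}$ is $\lambda\av{I_{N_k};X\leq k}=\lambda\av{I_{N_k}-1}$, that is,
\[
\av{I_{k-Z_k};X>k}=1 .
\]
For the starred lot this is Erlang's formula $f_k^*=\lambda/I_k$. Hence
\[
\Delta_k=\lambda\av{1-I_{k-Z_k}/I_k\,;X>k}.
\]
Monotonicity and convexity give $0\leq I_k-I_{k-Z_k}\leq Z_k(I_k-I_{k-1})$. Finally $kI_{k-1}/I_k=\lambda-f_k^*=k-z_k^*$, so $1-I_{k-1}/I_k=z_k^*/k$.
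\end{proof}

The proof does not use the visibility rule. The ratios $I_i/I_k$ are the marginal costs known from routing in loss networks \cite{KO86}. Since $g_k^*=0$, Eqs.~\eqref{flux} and \eqref{second} give
\begin{equation}\label{star}
z_k^*\leq\frac{\lambda}{\lambda-k}\qquad(k<\lambda).
\end{equation}

\section{Arbitrary Strategy}
\label{sec:lower}

\subsection{Hidden departures}

A car parked at $k$ hides everything to its left. The next lemma shows that the number of hidden vacancies cannot be kept small unless drivers often come back past this car.

Let $\beta(\nu,t)$ be the largest point probability of the binomial law with $\nu$ trials and success probability $e^{-t}$. Its variance is $v^2=\nu e^{-t}(1-e^{-t})$. We use the standard estimates
\begin{equation}\label{atom}
\beta\leq\frac{\sqrt{\pi/8}}{v},\qquad \beta=\frac{1+o(1)}{\sqrt{2\pi}\,v}\quad(v\to\infty).
\end{equation}
The first follows by Fourier inversion, since the characteristic function has modulus at most $e^{-2v^2\theta^2/\pi^2}$ for $|\theta|\leq\pi$. The second follows from Stirling's formula.

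\begin{lemma}\label{lem:wall}
For every strategy, all integers $k,q\geq1$ and all $t>0$,
\[
\PP(Z_k<q)\leq(1-\rho_k)+(r_k+1)t+\av{\min\{1,\,q\beta(\nu,t)\}},
\]
where $\nu$ is the number of cars in $[1,k-1]$.
\end{lemma}

\begin{proof}
Start in the steady state. Attach an independent exponential lifetime to every initial car and every arriving car. Let $\mathcal G$ be the event that spot $k$ is occupied at time 0, that its car stays until time $t$, and that no driver arriving in $[0,t]$ has $U\leq k<X$. Then $\PP(\mathcal G^c)\leq(1-\rho_k)+t+r_kt$.

Construct a fictitious lot in which the spots $1,\dots,k$ are permanently occupied. Beyond $k$ it starts with the same cars as the real lot, and it uses the same arrivals, seeds and lifetimes. Each driver applies the strategy to the fictitious lot. If the result has $U>k$, the driver parks as prescribed. Otherwise the driver is put on a list and does not park there.

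Let $A$ count the listed cars whose lifetimes have not expired at time $t$. Let $S$ count the initial cars in $[1,k-1]$ of the real lot that remain at time $t$. The fictitious lot never uses the lifetimes of these initial cars. Given the initial configuration, $S$ is therefore binomial with parameters $(\nu,e^{-t})$ and independent of $A$.

On $\mathcal G$ the two lots agree on $[k,\infty)$ throughout $[0,t]$, by induction over arrivals and departures. Indeed, while they agree and $k$ is occupied, the view from each $u>k$ is the same in both. So a driver either parks at the same spot beyond $k$ in both lots, or has $U\leq k$ in both. In the second case the driver is listed and, by the definition of $\mathcal G$, parks in $[1,k-1]$ in the real lot.

Thus $Z_k(t)=k-1-A-S$ on $\mathcal G$. Given $A$ and the initial configuration, the right side lies in $\{0,\dots,q-1\}$ with probability at most $q\beta(\nu,t)$.
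\end{proof}

\subsection{The trade-off}

We prove Theorem~\ref{thm:trade}(i). We may assume that $\lambda\geq20$ and that $W$ and $B$ are finite. Put $J=\lfloor\lambda/4\rfloor\geq\lambda/5$. The sequence $z_k$ is nondecreasing, and $z_k^*\leq4$ for $k\leq3J$. Keeping only the terms $2J<k\leq3J$ in \eqref{sums} gives $\lambda W\geq J(z_{2J}-4)$, so
\begin{equation}\label{z2J}
z_{2J}\leq5(1+W).
\end{equation}

Let $4\leq j\leq J$. Over $k\in(j,2j]$, the sum of $r_k$ is at most $\lambda B$ and the sum of $1-\rho_k$ is at most $z_{2J}$. Hence some $k$ in this range has both $r_k\leq3\lambda B/j$ and $1-\rho_k\leq15(1+W)/j$. By Markov's inequality, $\PP(Z_k>k/4)\leq20(1+W)/j$. When $Z_k\leq k/4$ we have $\nu\geq k/2$, and then $v^2\geq kt/10$ and $\beta\leq2/\sqrt{kt}$ for $t\leq1$. Since $Z_{2j}\geq Z_k$, Lemma~\ref{lem:wall} gives
\begin{equation}\label{master}
\PP(Z_{2j}<q)\leq\frac{35(1+W)}{j}+\Big(\frac{3\lambda B}{j}+1\Big)t+\frac{2q}{\sqrt{jt}}\qquad(0<t\leq1).
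\end{equation}

Take $j=J$, $q=\lceil10(1+W)\rceil$ and $t=1/[120(1+B)]$. The left side is at least $\frac12$ by \eqref{z2J}, and the middle term on the right is at most $\frac18$. So the first term is at least $\frac18$ or the last is at least $\frac14$. That is, either $1+W\geq\lambda/1400$ or $64q^2\geq\lambda/[600(1+B)]$. Each alternative implies the claim.

\subsection{Large-$\lambda$ behavior}

We prove the lower bound in Theorem~\ref{thm:cube}. It suffices to consider a sequence of strategies with $\lambda\to\infty$ and $\Omega=O(\lambda^{1/3})$. Fix a small $\delta>0$. The argument for \eqref{z2J} gives $z_k=O(\lambda^{1/3})$ for $k\leq(1-2\delta)\lambda$.

Call $k\in[\delta\lambda,(1-2\delta)\lambda]$ \emph{good} if $1-\rho_k\leq\lambda^{-1/3}$ and $r_k\leq\sqrt\lambda$. Over this range, $1-\rho_k$ sums to $O(\lambda^{1/3})$ and $r_k$ sums to $O(\lambda^{4/3})$. So all but $o(\lambda)$ of these spots are good.

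For a good $k$ put $R_k=r_k+\ln\lambda$ and $t=1/(5R_k)$. Uniformly in $k$, we have $t\to0$ and $kt\to\infty$. Also $\nu\geq k-1-\sqrt\lambda$ with probability $1-o(1)$. Lemma~\ref{lem:wall} and \eqref{atom} give, for all $q\geq1$,
\[
\PP(Z_k\geq q)\geq\frac45-o(1)-\frac{(1+o(1))\,q}{\sqrt{2\pi kt}} .
\]
Summing the positive parts over $q$ yields $z_k\geq(\frac8{25}-o(1))\sqrt{2\pi kt}$. Now $z_k^*$ is bounded by \eqref{star}, and $(\frac8{25})^2\frac{2\pi}5>\frac18$. Hence $\Delta_k^2R_k\geq k/8$ for large $\lambda$. By the inequality of arithmetic and geometric means,
\[
(1-\epsilon)\Delta_k+2\epsilon R_k\geq3\big[\epsilon(1-\epsilon)^2k/16\big]^{1/3}.
\]
Sum this over the good $k$ and use \eqref{sums}; replacing $R_k$ by $r_k$ changes the bound on $\Omega$ by $O(\ln\lambda)$. Letting $\lambda\to\infty$ and then $\delta\to0$ gives the constant $\frac94\,16^{-1/3}=0.892\ldots$

\subsection{Selfish drivers}

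The same estimate shows that an efficient strategy must leave tempting spots open.

\begin{proposition}\label{prop:selfish}
Fix $0<\epsilon<1$. There is $c_\epsilon>0$ such that the following holds for large $\lambda$. If a lone driver, arriving in the steady state of a strategy, cannot lower the mean of \eqref{time} by driving optimistically, then that strategy has $\Omega\geq c_\epsilon\lambda$. In particular, this bound holds in any symmetric Nash equilibrium.
\end{proposition}

\begin{proof}
Otherwise there is a sequence of such strategies with $W,B=o(\lambda)$. Fix $0<\delta<\frac14$, and take $j=\lfloor\delta\lambda\rfloor$, $q=1$ and $t=[\lambda(1+B)]^{-1/2}$ in \eqref{master}. All three terms tend to zero, so $\PP(Z_{2j}=0)\to0$.

The closest vacancy $X_0$ is at most $N+1$. Hence $\av{X_0}\leq2j+\av{N+1;Z_{2j}=0}\leq2\delta\lambda+o(\lambda)$. As $\delta$ is arbitrary, the lone optimist pays $(1+\epsilon)\av{X_0}=o(\lambda)$. But $\PP(X=k)\leq1/\lambda$ by \eqref{flux}, so the other drivers pay at least $(1-\epsilon)\lambda/2$ on average. This is a contradiction.
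\end{proof}

\section{Fallback Strategy}
\label{sec:fall}

Let $\sqrt\lambda\leq\ell\leq\lambda/4$, and put
\[
h=\lambda/\ell,\qquad n=\lfloor\lambda\rfloor-\ell,\qquad m=n-\ell .
\]
Then $4\leq h\leq\ell$ and $n\geq\lambda/2$. Call $[1,m]$ the \emph{inner zone} and $(m,n]$ the \emph{gate}. Let $Q$ and $Y$ be their numbers of vacancies. An arrival has one of four outcomes:
\begin{center}
\begin{tabular}{l|l}
state & outcome\\ \hline
$Y\geq2$ & parks in the gate\\
$Y=1,\ Q\geq1$ & parks in the inner zone\\
$Y=1,\ Q=0$ & turns at the target and fills the gate\\
$Y=0$ & turns at $m+1$ and takes the first vacancy beyond $n$
\end{tabular}
\end{center}
A full gate thus tells later drivers that the inner zone was recently full. It diverts about $h$ of them before one of its cars leaves, and in the meantime the inner zone regains about $h$ vacancies. In Secs.~\ref{sub:gate}--\ref{sub:back} all implied constants are absolute.

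\subsection{The gate}
\label{sub:gate}

Let $p=\PP(Y=0)=f_n/\lambda$. The set $\{Y=0\}$ is entered only when $Q=0$, and it is left at rate $\ell$. While $Y=0$, the variable $Q$ can only increase, and it does so at rate $m-Q\leq\lambda$. The balance equations for $1$, $Q$ and $Q^2$, each multiplied by the indicator of $\{Y=0\}$, therefore give
\begin{gather}
\lambda\PP(Y=1,Q=0)=\ell p,\label{long}\\
\av{Q;Y=0}\leq hp,\qquad \av{Q^2;Y=0}\leq h\av{2Q+1;Y=0}\leq3h^2p.\label{Qmom}
\end{gather}

For $k\geq n$, the event $X>k$ implies $Y=0$ and $Z_k=Q$, so $g_k\leq hp$. At $k=n$, Eq.~\eqref{second} then gives $z_nf_n\leq\lambda+hf_n$. Since $f_n=\lambda-n+z_n\geq\ell$, we obtain
\begin{equation}\label{gate}
z_n\leq2h,\qquad f_n\leq\ell+1+2h\leq4\ell,\qquad p\leq4/h .
\end{equation}
In particular $g_k\leq4$ for $k\geq n$, and so
\begin{equation}\label{five}
z_kf_k+\Var Z_k\leq5\lambda\qquad(k\geq n).
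\end{equation}

Let $K=\lceil\lambda+\lambda^{2/3}\rceil$. When $X>n$ we have $Y=0$ and $X\leq N+Q+1$. The Poisson tail bound and \eqref{Qmom} give
\begin{equation}\label{tail}
\frac1\lambda\sum_{k\geq K}f_k=\av{(X-K)^+}\leq\av{(N+1-K)^+}+4=O(1).
\end{equation}

\subsection{Walking}

For $k\geq n$, the Cauchy--Schwarz inequality gives $g_k^2\leq\av{Q^2;Y=0}f_k/\lambda\leq12hf_k/\lambda$. By \eqref{price}, $\Delta_k\leq2g_kz_k$. Together with \eqref{five}, these give
\[
\Delta_k^2f_k\leq1200\,h\lambda\qquad(k\geq n).
\]
We split the sum for $W$ in \eqref{sums} into four ranges.
\begin{itemize}
\item For $k\leq n$ we have $\Delta_k\leq z_n\leq2h$. The contribution is at most $2h$.
\item For $n<k<\lfloor\lambda\rfloor$ we have $f_k\geq\lfloor\lambda\rfloor-k$. The contribution is $O(\sqrt{h\lambda}\,\sqrt\ell/\lambda)=O(1)$.
\item For $\lfloor\lambda\rfloor\leq k<K$ we use $f_k\geq\Delta_k$, so that $\Delta_k^3\leq1200h\lambda$. The contribution is $O(h^{1/3})$.
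\item For $k\geq K$ the contribution is $O(1)$, by $\Delta_k\leq f_k$ and \eqref{tail}.
\end{itemize}
Therefore
\begin{equation}\label{Wup}
W\leq2h+O(h^{1/3}).
\end{equation}

\subsection{Backtracking}
\label{sub:back}

By \eqref{long}, a fraction $\ell p/\lambda$ of the drivers turn at the target, and each comes back a distance at most $\lambda$. A fraction $p$ turn at $m+1$, and each comes back a distance at most $\ell+(X-n)$. Thus
\begin{equation}\label{Bsplit}
B\leq2\ell p+\av{(X-n)^+}.
\end{equation}
Let $M=N-n+Z_n$ be the number of cars beyond $n$. Its mean is $f_n$, and its variance is at most $2\lambda+2\Var Z_n\leq12\lambda$. The balance equation for $\binom{M+1}2$ is $\lambda\av{M+1;Y=0}=\av{M^2}$. Since $X-n\leq M+1$, we find from \eqref{gate} that
\begin{equation}\label{Bup}
B\leq2\ell p+\frac{f_n^2}\lambda+12\leq\frac{36\,\ell^2}{\lambda}.
\end{equation}

\subsection{Choice of the gate length}

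We first prove Theorem~\ref{thm:trade}(ii). By \eqref{Wup}, $W\leq C_0h$ for an absolute constant $C_0\geq1$. If $w\leq8C_0$, use the optimistic strategy, which has $W=0$ and $B\leq\lambda+1$. If $8C_0<w\leq\sqrt\lambda$, take $\ell=\lceil C_0\lambda/w\rceil$, which lies in $[\sqrt\lambda,\lambda/4]$. Then $W\leq w$, and \eqref{Bup} gives $B\leq144C_0^2\lambda/w^2$.

For Theorem~\ref{thm:cube}, let $\ell$ be of order $\lambda^{2/3}$. Then $p\leq(1+o(1))\ell/\lambda$ by \eqref{gate}. For $k\geq n$, Eq.~\eqref{five} gives $\min(z_k,f_k)\leq\sqrt{5\lambda}$, and hence $f_k\leq(\lambda-k)^++\sqrt{5\lambda}$ by \eqref{flux}. Summing this for $k<K$ and adding \eqref{tail}, we get
\[
\av{(X-n)^+}=\frac1\lambda\sum_{k\geq n}f_k\leq\frac{\ell^2}{2\lambda}+O(\lambda^{1/6}).
\]
So $B\leq(\frac52+o(1))\lambda/h^2$ by \eqref{Bsplit}, and
\[
\Omega\leq(1+o(1))\big[2(1-\epsilon)h+5\epsilon\lambda/h^2\big].
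\]
For the value of $\ell$ in the theorem, this gives the constant $3\cdot5^{1/3}=5.1299\ldots$

\subsection{Turning only at the target}

It remains to prove the last assertion of Theorem~\ref{thm:cube}, for which only an upper bound is needed. Keep $\ell$ of order $\lambda^{2/3}$, and keep the inner zone and the numbers $m$ and $n$. Move the gate to $(m+4\ell,m+5\ell]$, and call $(m,m+4\ell]$ the \emph{reserve}.

A driver who has seen a vacancy in the gate acts as before, ignoring the reserve in both directions. A driver who finds the gate full takes the first vacancy in the reserve. Let $\mathcal F$ be the event that both the gate and the reserve are full. In this case the driver turns at the target and returns to the first vacancy beyond the gate.

The Markov chain $(Q,Y,N)$ is unchanged. On $\mathcal F$ we have $Y=0$ and $X\leq N+Q+1$. Moreover $N-n+Q\geq4\ell$, which forces $N\geq\lambda+\ell$ or $Q\geq\ell$. By the Poisson tail bound and \eqref{Qmom},
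\[
\av{X;\mathcal F}\leq o(1)+3\lambda\,\PP(Y=0,Q\geq\ell)\leq o(1)+36\lambda h/\ell^2=O(1).
\]
Hence $B\leq(m+5\ell)\ell p/\lambda+O(1)=O(\lambda^{1/3})$. Also $z_m=\av Q\leq2h$ and $f_m=\lambda-m+z_m\leq5\ell$. Thus \eqref{sums} gives
\[
W\leq z_m+\av{(X-m)^+}\leq2h+5\ell f_m/\lambda+O(1)=O(\lambda^{1/3}).
\]
This completes the proofs of Theorems~\ref{thm:trade} and \ref{thm:cube}.

\section{Comparison to the Prudent Strategy and the $\frac12$ Rule}
\label{sec:comp}

\subsection{Prudent strategy}

Let $L$ be the span, that is, the position of the rightmost car. The simulations in \cite{KR19} suggested that $(\av L-\lambda)/\sqrt\lambda$ has a finite limit. In fact this ratio diverges, and the prudent strategy wastes much more than $\lambda^{1/3}$.

\begin{proposition}\label{prop:prudent}
For the prudent strategy, both $\av L-\lambda$ and $W$ are at least $(1-o(1))\sqrt{\lambda\ln\lambda}$ as $\lambda\to\infty$.
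\end{proposition}

\begin{proof}
The span grows only by unit steps, and only when $L=N$. The rightmost car leaves at rate 1. Balancing the flux out of and into $\{L\leq j\}$ gives $\PP(L=j+1)\leq\lambda\PP(N=j)$.

Put $D=\sqrt\lambda\ln\lambda$, and call a configuration typical if $\lambda-D\leq N\leq L\leq\lambda+D$. By Poisson tail bounds, the other configurations contribute $o(1)$ to the average of any fixed polynomial in $\lambda$ and $L$. A typical configuration has at most $2D$ vacancies within its span. For fixed $0<\delta<\frac14$, there is therefore a spot $k\in[\delta\lambda,2\delta\lambda]$ with $1-\rho_k=O(D/\lambda)$.

Let $H$ count the vacancies in $(k,L]$. While $k$ is occupied, each arrival reduces a positive $H$ by one, and departures raise $H$ by one at a rate of at most $L-k$. The balance equation for $\sigma_k\binom H2$ gives
\begin{align*}
\lambda\av{\sigma_k(H-1)}&\leq\av{\sigma_k(L-k)H}+\lambda\av{\tbinom H2;X=k}\\
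&\leq(\lambda+D-\delta\lambda)\av{\sigma_kH}+2D^2+o(1),
\end{align*}
where we used \eqref{flux}. So $\av{\sigma_kH}=O(\ln^2\lambda)$. Also $\av{(1-\sigma_k)H}\leq2D(1-\rho_k)+o(1)$, and hence $\av H=O(\ln^2\lambda)$.

It follows that the span shrinks slowly. List the cars present at time 0 from right to left, and let $G$ be the number of them before the first one that stays until time 1. Given the configuration, $\PP(G\geq i)\leq(1-e^{-1})^i$. If the configuration is typical and $G<\lambda/4$, some car beyond $k$ stays, so $L(0)-L(1)\leq G+H$. Thus $\av{(L(0)-L(1))^+}=O(\ln^2\lambda)$. With $T=\lfloor\sqrt\lambda/\ln^2\lambda\rfloor$, the bound $L\geq N$ gives
\[
\av L=\av{L(T)}\geq\Big\langle\max_{i=0,\dots,T}N(i)\Big\rangle-O(\sqrt\lambda).
\]

Cut $[0,T]$ into $\lambda^{1/2-o(1)}$ intervals of length $\lceil\ln\lambda\rceil$, discarding the remainder. For each interval, count the cars that arrive during it and are still present at its end. These counts are independent Poisson variables with mean in $[\lambda-1,\lambda]$. By Stirling's formula, each exceeds $\lambda+\kappa\sqrt{\lambda\ln\lambda}$ with probability $\lambda^{-\kappa^2/2+o(1)}$. For $0<\kappa<1$, the probability that none does is smaller than any power of $\lambda$. This proves the bound on $\av L$.

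Finally, $Z_j\geq L-N-H$ for every $j\geq k$. Sum over $2\delta\lambda\leq j\leq(1-\delta)\lambda$ in \eqref{sums} and use \eqref{star}. This gives $W\geq(1-3\delta-o(1))\sqrt{\lambda\ln\lambda}$, and $\delta$ is arbitrary.
\end{proof}

\subsection{The $\frac12$ rule}

Call it a \emph{success} when a driver takes the closest vacancy without backtracking. As $\lambda\to\infty$, the rule with a threshold at a fraction $\tau$ of the span succeeds with probability $\tau(1-\tau)$ \cite{KR20}. It is conjectured in Sec.~6 of \cite{KR20} that the rule $\tau=\frac12$, with success probability $\frac14$, is the best of all deterministic strategies. The signal behind the fallback strategy refutes this.

Let zones 1, 2 and 3 consist of the spots in $(0,0.45\lambda]$, $(0.45\lambda,0.6\lambda]$ and $(0.6\lambda,0.75\lambda]$. Consider the following rule. \emph{If zone 3 is full, start looking in zone 2; otherwise start looking in zone 1. Take the first vacancy found. If there is none, turn at the target and take the first vacancy on the way back.}

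\begin{proposition}\label{prop:half}
When all drivers use this rule, the success probability tends to $0.2542\ldots>\frac14$ as $\lambda\to\infty$.
\end{proposition}

\begin{proof}
The vacancy counts $(V_1,V_2,V_3)$ of the zones form a Markov chain. For $k=\lfloor0.75\lambda\rfloor$ we have $g_k=0$, so $\av{V_1+V_2+V_3}\leq4$ by \eqref{second}. The steady-state laws are therefore tight. Every limit point satisfies the balance equations of the chain in which drivers arrive at rate 1 and $V_i$ increases at rate $a_i$, where $(a_1,a_2,a_3)=(0.45,0.15,0.15)$. We compute the success probability under any such limit.

The total count is an $M/M/1$ queue with load $s=0.75$, so the state $(0,0,0)$ has probability $1-s$. The set $\{V_3=0\}$ can be entered only at this state. Consider the three sequences
\[
\PP(V_1+V_2=j,V_3=0),\qquad\PP(V_2=j,V_3=0),\qquad\PP(V_1=0,V_2=j,V_3=0).
\]
For $j\geq1$, each satisfies a balance equation of the form $(1+u+v)x_j=ux_{j-1}+x_{j+1}$. The pairs $(u,v)$ are $(a_1+a_2,a_3)$, $(a_2,a_3)$ and $(a_2,a_1+a_3)$, respectively. In each case one characteristic root exceeds 1, so the sequence is geometric with the smaller root as its ratio. The three ratios are
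\[
\theta=\tfrac12\big(1.75-\sqrt{0.6625}\big),\quad
\phi=\tfrac12\big(1.3-\sqrt{1.09}\big),\quad
\psi=\tfrac12\big(1.75-\sqrt{2.4625}\big).
\]
In particular $\PP(V_3=0)=(1-s)/(1-\theta)$, and
\[
\Theta\equiv\PP(V_1\geq1,V_2\geq1,V_3=0)=(1-s)\Big[\frac{\phi}{1-\theta}-\frac{\psi}{1-\psi}\Big]=0.03530\ldots
\]

The balance of arrivals and departures in zone 1 gives $a_1=\PP(V_1\geq1)-\Theta$. Successes in zone 1 are exactly the jumps of $V_1$ from 1 to 0, and these have rate $a_1\PP(V_1=0)$. Successes in zone 2 occur exactly in the state $(0,1,0)$. The success probability is therefore
\[
a_1(1-a_1-\Theta)+(1-s)\psi=0.2542\ldots\qedhere
\]
\end{proof}

\section{Discussion}

Theorem~\ref{thm:trade} gives the exchange rate between walking and backtracking over all strategies in this lot. For $1\leq W\leq\sqrt\lambda$, the least attainable value of $1+B$ is of order $\lambda/W^2$. The resulting loss of order $\lambda^{1/3}$ is due entirely to missing information. A sign at the entrance showing $N$ would remove it, since a driver who counts the cars passed would then know how many vacancies lie ahead.

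Without such a sign, good performance requires both feedback and cooperation. The feedback comes from a fraction of order $\lambda^{-2/3}$ of the drivers, who go to the target in vain and report this by where they park. Cooperation is needed because, by Proposition~\ref{prop:selfish}, an individual can profitably depart from any strategy whose waste is $o(\lambda)$.

Several questions remain open. We have not shown that $\Omega_{\rm opt}/\lambda^{1/3}$ converges, and our two constants differ by a factor of about 5.8. Our upper bounds let drivers either turn before the target or choose their spot on the way back. If both freedoms are removed, the lower bounds still hold, but we do not know whether they are attained. Counting driving time only from the rightmost car would add a term $\epsilon\av L$ to the cost, and we have not optimized that variant. Finally, Proposition~\ref{prop:half} shows that the best success probability exceeds $\frac14$, but its value is unknown.

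\end{document}
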